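# OPTIMAL DESIGNS FOR STOCHASTIC ROOT-FINDING IN THE EXTREME TAIL

Claude

*Autonomous unpublished manuscript*

**Abstract:** With binary responses, a nonparametric root-finder needs about $1/\alpha$ tests to locate the stimulus at which the response probability is $\alpha$. A parametric model avoids this cost, provided it is correct. Joseph, Tian and Wu (2007) proposed a compromise in which the curve departs from the parametric model through a Gaussian process. This article determines what such smoothness can achieve as $\alpha\to0$. We give a single design, with no tuning parameters, that is optimal within a power of $\log n$ at every curve whose slope is bounded below and whose smoothness is that of a Gaussian correlation $\exp(-\lambda d^2)$. For the probit link and curves of asymptotic slope $\beta$, we find the exact minimax exponent of the mean squared error for every budget $n=\alpha^{-t}$. In particular, $\alpha^{-\gamma+o(1)}$ tests are necessary and sufficient for consistency, where $\gamma=s/\sinh s<1$ and $\cosh s=1+\beta^2/(4\lambda)$. The saving is unavailable to designs whose expected number of responses is $\alpha^{-o(1)}$. For the logit link and bounded slope there is no polynomial saving.

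**Key words and phrases:** Extreme quantile, Gaussian process, Mehler's formula, minimax rate, sensitivity experiment, sequential design.

## 1. Introduction

Many sensitivity experiments concern events that are too rare to be seen in the experiment. An engineer may need the shock that fires one detonator in ten thousand, or the load that breaks one component in a million, while having far fewer specimens to test. Any answer must then rest on assumptions about the response curve. It is important to know how the required number of tests depends on the strength of those assumptions.

To state the problem, suppose that a test at stimulus $x$ gives a response, $Y=1$, with probability $M(x)$, and gives $Y=0$ otherwise. The function $M$ is unknown and increasing. We want the root $\theta$ of $M(\theta)=\alpha$ for small $\alpha$; upper quantiles are treated by reflection. A design chooses $x_1,\ldots,x_n$ sequentially, possibly with randomization.

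The procedure of Robbins and Monro (1951) moves the design points toward $\theta$ and needs no model. Its best asymptotic variance is $\alpha(1-\alpha)/\{nM'(\theta)^2\}$. For the usual curves this is of order $1/(n\alpha)$, apart from logarithms. Wu (1985) fitted a two-parameter curve and tested at its root, and Ying and Wu (1997) supplied asymptotic theory for fixed $\alpha$. Designs for extreme quantiles were developed and compared by Neyer (1994), Young and Easterling (1994), Joseph (2004) and Wu and Tian (2014). If the two-parameter curve is exactly right, variance of order $1/n$ is attainable, again apart from logarithms. Thus the parametric assumption is worth a factor of about $1/\alpha$.

Joseph, Tian and Wu (2007) suggested a model between these extremes. On the logit or probit scale their curve is a straight line perturbed by a Gaussian process, for which they favor the correlation function $\exp(-\lambda d^2)$. They motivated the binary version by a 99.99% firing level and left its development open. Their model raises two questions. How much of the factor $1/\alpha$ survives the perturbation? Is it still right to test near the root?

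We answer both at the level of exponents. Theorem 1 gives a design that is optimal, within a power of $\log n$, at each curve that has this smoothness and a slope bounded below. Theorem 2 evaluates the optimal error for probit curves of asymptotic slope $\beta$. With $n=\alpha^{-t}$ tests there are two thresholds,

$$\gamma_1=\frac{s}{\sinh s}<1<\gamma_2=\frac{s}{2}\coth\frac s2,\qquad\text{where }\ \cosh s=1+\frac{\beta^2}{4\lambda},\quad s>0. \tag{1.1}$$

For $t<\gamma_1$, no design is uniformly consistent. For $\gamma_1<t<\gamma_2$, the optimal mean squared error tends to zero and is polynomially smaller than $1/(n\alpha)$. For $t\ge\gamma_2$, the exponent of $1/(n\alpha)$ is optimal. We also show that uniform consistency with $t<1$ requires polynomially many responses, and hence many tests far from the root. The same exponents govern Bayesian estimation of the tail probability under an additive Gaussian process prior.

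Several earlier ideas are used. Bounding risk by a modulus of continuity follows Donoho and Liu (1991), and the two-point benchmark at a single curve follows Cai and Low (2015) and Chatterjee, Duchi, Lafferty and Zhu (2016). Selecting the smoothest function in a confidence region follows Davies, Kovac and Meise (2009). Noisy bisection is standard; see Karp and Kleinberg (2007) and, for recent adaptive theory at a fixed target, Yu, Banerjee and Ritov (2025). The Hermite expansion of the Gaussian correlation appears in Zhu, Williams, Rohwer and Morciniec (1998).

The closest analytical work is that of Batenkov, Demanet and Mhaskar (2019). They extrapolate entire functions observed through a known window with deterministic errors, and also find zones of full, partial and no recovery. Here the window is created by the unknown curve, and the lower bounds must cover all sequential designs. For binary data, Wiens (2021) constructs designs robust to departures from a parametric model, and Broniatowski and Miranda (2020) reach $\alpha\ll1/n$ using parametric tails and physically modified specimens. We know of no earlier determination of the number of binary tests needed under Gaussian process smoothness.

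Section 2 describes the model and Section 3 the design. The main theorems are in Section 4. Section 5 treats Gaussian process priors, Section 6 treats other links, and Section 7 concludes. Proofs are collected in the Appendix.

## 2. Modeling

Write $M(x)=G\{f(x)\}$, where the distribution function $G$ is the inverse of the link. We assume throughout that $\ell=\log\{G/(1-G)\}$ is continuously differentiable and that

$$c_0\le \ell'(v)\le C_0\{1+|\ell(v)|\} \tag{2.1}$$

for positive constants $c_0$ and $C_0$. This holds for the logistic distribution, for the normal distribution $\Phi$, and for $G(v)=\exp(-e^{-v})$.

The following conditions on $f$ will be used, with constants $B>0$, $\beta>0$ and $0\le\kappa<1$.

- **(C1)** $f$ is continuous, $|f(0)|\le B$, and $f(x')-f(x)\ge(x'-x)/B$ for $x<x'$.
- **(C2)** $f$ extends to an entire function with $|f(\zeta)|\le B(1+|\zeta|)\exp\{2\lambda(\operatorname{Im}\zeta)^2\}$.
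- **(C3)** $|f(x)-\beta x|\le B(1+|x|)^\kappa$ for real $x$.

When $\lambda=0$, (C2) forces $f$ to be linear, which is Wu's parametric model. We write $\lambda=\infty$ to mean that (C2) is not imposed, which is the nonparametric setting.

Intermediate values of $\lambda$ describe the Gaussian correlation. The reproducing kernel Hilbert space $\mathcal H_\lambda$ of $\exp\{-\lambda(x-x')^2\}$ consists of the entire functions, real on the real line, for which

$$\|u\|_\lambda^2=\frac{2\lambda}{\pi}\int_{\mathbb C}|u(\zeta)|^2e^{-4\lambda(\operatorname{Im}\zeta)^2}\,dA(\zeta)<\infty, \tag{2.2}$$

where $dA$ is area measure (Steinwart, Hush and Scovel (2006)). The reproducing property and Cauchy's estimate give, for real $x$ and $R>0$,

$$|u(\zeta)|\le\|u\|_\lambda e^{2\lambda(\operatorname{Im}\zeta)^2},\qquad \frac{|u^{(k)}(x)|}{k!}\le\|u\|_\lambda R^{-k}e^{2\lambda R^2}. \tag{2.3}$$

Hence $\beta x+u(x)$ satisfies (C2) and (C3) for some $B$.

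So does every increasing curve of the form used by Joseph, Tian and Wu, namely $f(x)=f(x_0)+\{\beta+\epsilon(x)\}(x-x_0)$, with $x_0$ fixed and $\epsilon\in\mathcal H_\lambda$. Condition (C2) follows from (2.3). If $|\epsilon(x)|=\delta$, monotonicity forces $|\epsilon|\ge\delta/2$ on an adjacent interval of length proportional to $\delta|x-x_0|$. Since $\epsilon$ is square integrable, $\delta^3|x-x_0|$ is bounded, which gives (C3) with $\kappa=2/3$.

Let $w(x)=\exp[-|\ell\{f(x)\}|]$ be the odds of the rarer outcome at $x$. It measures the information in one test there. For $0<\lambda<\infty$, define

$$\omega_n(x)=\sup\Big\{u(x):\ \|u\|_\lambda\le1,\ \ n\sup_{y\in\mathbb R}w(y)u(y)^2\le1\Big\}. \tag{2.4}$$

Informally, this is the largest change at $x$ that can be made by a smooth perturbation which $n$ tests cannot detect anywhere.

## 3. Estimation

The procedure uses only $n$, $\alpha$ and $G$. Put $L=\log n$ and $\varepsilon=L^{-5}$. When $m$ tests at one point give the response frequency $\hat p$, form the interval

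$$\{p:\ m\,\mathrm{KL}(\hat p,p)\le3L\}, \tag{3.1}$$

where KL is the Bernoulli Kullback-Leibler divergence. For $\mu\ge0$ and entire $g$, define the penalty

$$P_\mu(g)=\int_{\mathbb C}|g(\zeta)|^2\exp\{-4\mu(\operatorname{Im}\zeta)^2-2\varepsilon|\zeta|^2\}\,dA(\zeta)=\frac{\pi}{2(\mu+\varepsilon)}\big\|g(\zeta)e^{-\varepsilon\zeta^2}\big\|_{\mu+\varepsilon}^2. \tag{3.2}$$

It decreases as $\mu$ increases.

1. *Grid.* Divide half of the tests equally, rounding down, among the multiples of $\varepsilon$ in $[-L^2,L^2]$. Let $I_j$ be the interval (3.1) at the grid point $z_j$.

2. *Bisection.* Divide the other half equally among $\lceil2L\rceil$ steps, starting from $[-L^2,L^2]$. At each step test at the midpoint. Keep the left half if $\hat p>\alpha$, and the right half otherwise. Let $\tilde\theta$ be the midpoint of the last interval.

3. *Fit.* Call an entire function $g$ admissible if it is real on the real line, $G\{g(z_j)\}\in I_j$ for all $j$, and $g'\ge1/L$ on $[-L^2,L^2]$. Find the least multiple $\mu$ of $\varepsilon$ in $[0,L]$ for which some admissible $g$ has $P_\mu(g)\le L^{11}$. Let $\hat f$ be any such $g$. If there is none, put $\hat f(x)=x$.

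4. *Root.* Let $\theta^*$ minimize $|\hat f(x)-G^{-1}(\alpha)|$ over $[-L^2,L^2]$. The estimate $\hat\theta$ is the point nearest to $\theta^*$ in the interval $\tilde\theta\pm L^4(n\alpha)^{-1/2}$.

For each $\mu$, Step 3 is a convex problem with a quadratic penalty and linear constraints. Steps 1 and 3 perform the extrapolation. Steps 2 and 4 protect against failure of the smoothness assumption. The powers of $L$ have been chosen to keep the proofs short.

## 4. Convergence

The first result identifies $\omega_n(\theta)$ as the difficulty of each individual curve.

**Theorem 1.** *Assume (2.1), (C1), $0<\alpha\le1/2$ and $|\theta|\le L^2/2$. The following hold once $n$ exceeds a number depending only on $G$, $B$ and, in* (ii) *and* (iii)*, $\lambda$.*

(i) *With probability at least $1-n^{-2}$, $|\hat\theta-\theta|\le2L^4(n\alpha)^{-1/2}$.*

(ii) *If (C2) holds with $0<\lambda<\infty$, then with probability at least $1-n^{-2}$,*

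$$|\hat f(x)-f(x)|\le L^{13}\omega_n(x)\ \text{ for all }|x|\le L^2/2,\qquad |\hat\theta-\theta|\le L^{14}\omega_n(\theta).$$

(iii) *Under the assumption of* (ii)*, there is a curve $f_1$ with $\|f_1-f\|_\lambda\le L^{-2}$, satisfying (C1) and (C2) with $2B$ in place of $B$, that has the following property. For every design of $n$ tests, every estimator of the root errs by at least $L^{-5}\omega_n(\theta)$ with probability at least $1/3$, under $f$ or under $f_1$.*

Thus an experimenter who is told that the curve is either $f$ or $f_1$ cannot guarantee an error smaller than our bound at $f$ by more than a power of $\log n$.

For the rest of this section let $G=\Phi$. Fix $t>0$, let $\alpha\to0$, and put

$$n=\lceil\alpha^{-t}\rceil,\qquad T=\log(1/\alpha),\qquad r=T^{(1+\kappa)/2},\qquad w_0(x)=e^{-\beta^2x^2/2}.$$

With $s$ as in (1.1), define

$$\rho_\lambda(t)=\max_{0\le v\le1}\Big\{(1-v)t-1+\frac{\tanh(vs/2)}{\tanh(s/2)}\Big\}. \tag{4.1}$$

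The expression in braces is strictly concave in $v$. Differentiation gives

$$\rho_\lambda(t)=\begin{cases}0,&t\le\gamma_1,\\[2pt] t-1+\coth(s/2)\sqrt{1-t/\gamma_2}-\dfrac{2t}{s}\operatorname{arcosh}\sqrt{\gamma_2/t},&\gamma_1<t<\gamma_2,\\[4pt] t-1,&t\ge\gamma_2.\end{cases}$$

In the middle range the maximizer is interior, so $\rho_\lambda(t)>\max(0,t-1)$. The function $\rho_\lambda(t)$ is continuous in $\lambda$. Its limits as $\lambda\to0$ and $\lambda\to\infty$ are $\rho_0(t)=t$ and $\rho_\infty(t)=\max(0,t-1)$.

**Lemma 1.** *Let $0<\lambda<\infty$. Uniformly over $f$ satisfying (C3) and $x$ satisfying $\beta^2x^2/2=T+O(r)$,*

$$\omega_n(x)^2=\alpha^{\rho_\lambda(t)}e^{O(r)}.$$

*The same is true if $w$ is replaced by $w_0$ in (2.4).*

Fix $B>\max(\beta,1/\beta)$, and let $\mathcal F_\lambda$ be the class of curves satisfying (C1)–(C3). Let $\mathcal R^*$ be the minimax mean squared error for $\theta$ over $\mathcal F_\lambda$, the infimum being over all designs of $n$ tests and all estimators. Let $\hat{\mathcal R}$ be the maximum mean squared error of $\hat\theta$ over $\mathcal F_\lambda$.

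**Theorem 2.** *Let $G=\Phi$, $n=\lceil\alpha^{-t}\rceil$ and $\alpha\to0$.*

(i) *If $0<\lambda<\infty$, both $\mathcal R^*$ and $\hat{\mathcal R}$ equal $\alpha^{\rho_\lambda(t)}e^{O(r)}$.*

(ii) *If $0<\lambda<\infty$ and $t<\gamma_1$, then $\liminf\mathcal R^*>0$.*

(iii) *If $\lambda=0$ or $\lambda=\infty$, both $\mathcal R^*$ and $\hat{\mathcal R}$ equal $\alpha^{\rho_\lambda(t)+o(1)}$.*

One procedure therefore attains the parametric exponent, the nonparametric exponent and every exponent between them, without knowing $\lambda$ or $\beta$. Read in the other direction, the theorem says that $n$ tests reach quantiles down to about $\alpha=n^{-1/\gamma_1}$, and no further. Table 4.1 gives the thresholds in terms of $\beta/\sqrt{2\lambda}$, the correlation length measured in standard deviations of the nominal probit curve.

Table 4.1. The two thresholds.

| $\beta/\sqrt{2\lambda}$ | 0.5 | 1 | 2 | 4 | 8 |
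|---|---|---|---|---|---|
| $\gamma_1$ | 0.960 | 0.861 | 0.623 | 0.323 | 0.127 |
| $\gamma_2$ | 1.020 | 1.076 | 1.246 | 1.614 | 2.159 |

A design that tested exactly at the root would expect $n\alpha$ responses, which tends to zero when $t<1$. The next result shows that any design remotely like this loses the whole saving.

**Proposition 1.** *Let $G=\Phi$, $0<\lambda<\infty$ and $t<1$. There is a $c>0$ with the following property. If the expected number of responses under $f(x)=\beta x$ is at most $\alpha^{-c}$, then every estimator based on that design has maximum mean squared error over $\mathcal F_\lambda$ bounded away from zero.*

## 5. A Fully Bayesian Formulation

The exponent is not caused by a few unusual curves. It also describes typical draws from a Gaussian process prior. Let $G=\Phi$ and

$$f(x)=\beta x+Z(x),$$

where $Z$ is a centered stationary Gaussian process with continuous paths. We perturb the line additively because a stationary perturbation of its secant slope would produce oscillations proportional to the distance from the root.

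Suppose that $Z$ has a positive continuous spectral density $S$ with

$$\lim_{\nu\to\infty}\nu^{-2}\log S(\nu)=-\frac1{4\lambda},\qquad0<\lambda\le\infty. \tag{5.1}$$

The covariance $\tau^2\exp(-\lambda d^2)$ satisfies (5.1) with the same $\lambda$. Since the paths need not be increasing, we estimate the response probability at the nominal quantile $x_\alpha=\Phi^{-1}(\alpha)/\beta$. On the probit scale this is $f(x_\alpha)$. Probabilities below refer to both the path and the data.

**Theorem 3.** *Assume (5.1). Fix $\delta>0$, and let $n=\lceil\alpha^{-t}\rceil$ and $\alpha\to0$.*

(i) *For every design and every estimator of $f(x_\alpha)$, the squared error is at least $\alpha^{\rho_\lambda(t)+\delta}$ with probability tending to one.*

(ii) *If $\lambda<\infty$ and the constraint $g'\ge1/L$ is omitted from Step 3, the squared error of $\hat f(x_\alpha)$ is at most $\alpha^{\rho_\lambda(t)-\delta}$ with probability tending to one.*

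(iii) *If the covariance is $\tau^2\exp(-\lambda d^2)$ and $t<\gamma_1$, then for every design the expected posterior variance of $f(x_\alpha)$ tends to its prior variance $\tau^2$.*

Joseph, Tian and Wu mention the correlations $\exp(-a|d|^p)$ with $0<p\le2$. For $p<2$ the spectral density is a symmetric stable density with polynomial tails, so (5.1) holds with $\lambda=\infty$. Within this family, only $p=2$ permits a polynomial improvement on the nonparametric rate.

## 6. Other Links

Theorem 1 applies to every link satisfying (2.1). Links that look alike near the median turn out to behave very differently in the tail.

**Proposition 2.** *Assume (C1) and (C2) with $0<\lambda<\infty$.*

(i) *If $G$ is logistic and $f'\le B$, then $\omega_n(\theta)$ lies between two positive constant multiples of $\min\{1,(n\alpha)^{-1/2}\}$, for all $n$ and all $\alpha\le1/2$.*

(ii) *If $G(v)=\exp(-e^{-v})$ and $n=\lceil\exp[\{\log\log(1/\alpha)\}^3]\rceil$, then $E(\hat\theta-\theta)^2\to0$ as $\alpha\to0$.*

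By (i) and Theorem 1, bisection is optimal within logarithmic factors for such logit curves, however small the positive number $\lambda$ is. In the light tail of the extreme value distribution, on the other hand, fewer than any power of $1/\alpha$ tests suffice. The probit lies between these cases.

## 7. Conclusions

Gaussian process smoothness has an exact value in extreme quantile estimation. For probit curves satisfying (C1)–(C3), it reduces the required number of tests from $\alpha^{-1+o(1)}$ to $\alpha^{-s/\sinh s+o(1)}$. The saving can be obtained without knowing the smoothness, and with only a logarithmic loss against the nonparametric rate if the smoothness is absent. It cannot be obtained by a design that stays near the root.

The results are asymptotic. Our powers of $\log n$ are large, and the procedure has not been tuned for small samples. We have not analyzed the particular recursion of Joseph, Tian and Wu, although the lower bounds apply to it. Adaptation is proved for point estimation only. In view of the nonparametric lower bound, a short confidence interval valid over the whole class needs an assumed bound on $\lambda$ when $t<1$; see Karvonen and Oates (2026) for related cautions about the Gaussian correlation. Finding a practical design with the same exponents is a natural next problem.

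## Appendix

Constants $C$ may change from line to line and depend only on the fixed parameters. Throughout, $n$ is large.

Let $H(p,p')$ be the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt{p'},\sqrt{1-p'})$. Recall that $H^2\le\mathrm{KL}$. We use four elementary facts.

First, (2.1) and Gronwall's inequality give

$$|\ell(v')-\ell(v)|\le C\{1+|\ell(v)|\}\,|v'-v|\qquad\text{if }|v'-v|\le1. \tag{A.1}$$

Second, the curve $v\mapsto(\sqrt{G},\sqrt{1-G})$ has speed $\ell'\sqrt{G(1-G)}/2$, and $G(1-G)\le e^{-|\ell|}$. Hence

$$H^2\{G(v),G(v')\}\le C(v-v')^2\sup\,(1+|\ell|)^2e^{-|\ell|}, \tag{A.2}$$

where the supremum is over the segment from $v$ to $v'$.

Third,

$$H\{G(v),G(v')\}\le d\le\tfrac14e^{-|\ell(v)|/2}\quad\text{implies}\quad|v-v'|\le Cd\,e^{|\ell(v)|/2}. \tag{A.3}$$

To see this, put $p=G(v)$ and $p'=G(v')$. Both $p$ and $1-p$ are at least $e^{-|\ell(v)|}/2$. So $\sqrt{p'/p}$ and $\sqrt{(1-p')/(1-p)}$ differ from 1 by at most $\sqrt2\,d\,e^{|\ell(v)|/2}<1/2$. Take logarithms and use $\ell'\ge c_0$.

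Fourth, for two response curves let $h=\sup_xH^2\{M(x),M_1(x)\}$. For any design, summing out the responses from last to first shows that the Hellinger affinity of the two laws of the data is at least $(1-h/2)^n$. Their total variation distance therefore satisfies

$$\mathrm{TV}\le(nh)^{1/2}. \tag{A.4}$$

If $\mathrm{TV}\le1/3$ and the two roots are at least $2\Delta$ apart, every estimator errs by at least $\Delta$ with probability at least $1/3$ under one of the curves. We call this the two-point bound.

### Proof of Theorem 1.

By the Chernoff bound, applied conditionally on the past, each interval (3.1) misses the true probability with probability at most $2n^{-3}$. There are at most $3L^7$ grid points and $\lceil2L\rceil$ bisection steps. So all the intervals cover with probability at least $1-n^{-2}$. We prove (i) and (ii) on this event.

(i) We claim that

$$|\tilde\theta-\theta|\le L^4(n\alpha)^{-1/2}. \tag{A.5}$$

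If $n\alpha<L^3$, the right side exceeds $2L^2$ and there is nothing to prove. Otherwise, suppose that a bisection step at $x$ moves away from $\theta$. Then $\alpha$ lies between $\hat p$ and $M(x)$, so both $\alpha$ and $M(x)$ belong to (3.1). Thus $H\{\alpha,M(x)\}\le CLn^{-1/2}$.

Since $w(\theta)\ge\alpha$, (A.3) and (C1) give $|x-\theta|\le\Delta$, where $\Delta=CL(n\alpha)^{-1/2}$. Hence every left endpoint is at most $\theta+\Delta$ and every right endpoint is at least $\theta-\Delta$. The last interval has length at most $1/n$, which proves (A.5). Part (i) follows. Moreover, the interval in Step 4 contains $\theta$, so $|\hat\theta-\theta|\le|\theta^*-\theta|$.

(ii) The true curve is admissible. By (C2),

$$P_\lambda(f)\le B^2\int(1+|\zeta|)^2e^{-2\varepsilon|\zeta|^2}dA\le CL^{10}.$$

The value selected in Step 3 is therefore at most $\lambda+\varepsilon$. Put $\lambda'=\lambda+2\varepsilon$ and $u(\zeta)=\{\hat f(\zeta)-f(\zeta)\}e^{-\varepsilon\zeta^2}$. By (3.2), $\|u\|_{\lambda'}^2\le CL^{11}$, so $\|u\|_{\lambda'}\le L^6$.

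At a grid point, both $M(z_j)$ and $G\{\hat f(z_j)\}$ belong to $I_j$. Their $H$-distance is thus at most $d=CL^4n^{-1/2}$. If $w(z_j)\ge16d^2$, then (A.3) gives $w(z_j)u(z_j)^2\le Cd^2$. If $w(z_j)<16d^2$, we use $|u(z_j)|\le L^6$. In both cases

$$n\,w(z_j)u(z_j)^2\le CL^{20}. \tag{A.6}$$

Fix $x_0$ with $|x_0|\le L^2/2$. Let $a=(\lambda/\lambda')^{1/2}$ and $\tilde u(\zeta)=u\{x_0+a(\zeta-x_0)\}$. Then $\tilde u(x_0)=u(x_0)$, and a change of variables in (2.2) gives $\|\tilde u\|_\lambda=\|u\|_{\lambda'}$. We show that

$$n\,w(x)\tilde u(x)^2\le CL^{24}\qquad\text{for all real }x. \tag{A.7}$$

This is immediate if $w(x)\le1/n$. Otherwise $|\ell\{f(x)\}|<L$, and (2.1) and (C1) give $|x|\le CL$. The point $x'=x_0+a(x-x_0)$ then satisfies $|x'-x|\le C\varepsilon L^2=CL^{-3}$.

Let $k=\lceil L\rceil$, and take the $2k$ consecutive grid points whose middle cell contains $x'$. They all lie within $CL^{-3}$ of $x$. By (C2) and Cauchy's estimate, $|f'|\le CL$ on $[x-1,x+1]$. Hence (A.1) gives $w(z_j)\ge w(x)/2$ at each of these points.

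Interpolate $u$ at these points by a polynomial. In the middle cell, each Lagrange basis polynomial has modulus at most $k!^2/\{k!(k-1)!\}=k$. By (2.3) with $R=1$, the interpolation error at $x'$ is at most $CL^6(k\varepsilon)^{2k}\le n^{-2}$. Using (A.6),

$$|\tilde u(x)|=|u(x')|\le2k^2\max_j|u(z_j)|+n^{-2}\le CL^{12}\{nw(x)\}^{-1/2},$$

where the maximum is over the $2k$ points. This proves (A.7).

Thus $\pm\tilde u/(CL^{12})$ satisfies the constraints in (2.4), and $|u(x_0)|\le CL^{12}\omega_n(x_0)$. Since $e^{\varepsilon x_0^2}\le2$, the bound on $\hat f$ follows.

Finally, $\hat f(\theta^*)$ lies between $\hat f(\theta)$ and $G^{-1}(\alpha)=f(\theta)$. Since $\hat f'\ge1/L$, we obtain $|\theta^*-\theta|\le L|\hat f(\theta)-f(\theta)|\le L^{14}\omega_n(\theta)$.

(iii) Choose $u$ satisfying the constraints in (2.4) with $u(\theta)\ge\omega_n(\theta)/2$, and put $f_1=f+L^{-2}u$. By (2.3), $f_1$ satisfies (C1) and (C2) with $2B$.

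If $|\ell\{f(x)\}|\le3L$, then (A.1) shows that $\ell$ changes by $o(1)$ between $f(x)$ and $f_1(x)$. So (A.2) gives $H^2\le CL^{-2}w(x)u(x)^2\le C/(nL^2)$. At all other $x$, $|\ell|\ge2L$ on that segment, and $H^2\le n^{-2}$. By (A.4), $\mathrm{TV}\le C/L$.

The root $\theta_1$ of the second curve satisfies $f_1(\theta)-f_1(\theta_1)=L^{-2}u(\theta)$. By (C1) it lies within distance 1 of $\theta$, where $f_1'\le CL^2$. Hence $|\theta_1-\theta|\ge2L^{-5}\omega_n(\theta)$. The two-point bound completes the proof. ∎

### Proof of Lemma 1.

For the probit link, $|\ell(v)|=v^2/2+O\{\log(2+|v|)\}$. With (C3) this gives

$$w(y)=w_0(y)\exp[O\{(1+|y|)^{1+\kappa}\}]. \tag{A.8}$$

For a large fixed $A$, both $w$ and $w_0$ are below $1/n$ when $|y|>A\sqrt T$. There the second constraint in (2.4) is automatic, because $|u|\le1$. Elsewhere $w/w_0=e^{O(r)}$. A function satisfying the constraints for one weight therefore satisfies them for the other after multiplication by $e^{-Cr}$. So it suffices to treat $w_0$.

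Let $\psi_k$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. They satisfy $|\psi_k|\le1$ (Indritz (1961)). Mehler's formula states that, for $\sigma>0$ and $c_\sigma=\{\pi(1-e^{-2\sigma})\}^{1/2}$,

$$\sum_{k\ge0}e^{-\sigma k}\psi_k(y)\psi_k(y')=\frac1{c_\sigma}\exp\Big\{-\frac{(y-y')^2}{2\sinh\sigma}-\frac{\tanh(\sigma/2)}{2}(y^2+y'^2)\Big\}. \tag{A.9}$$

Put $q^2=2\lambda\sinh s$. By (1.1), $q^2\tanh(s/2)=\beta^2/2$. Define

$$\varphi_k(y)=e^{\beta^2y^2/4}\psi_k(qy),\qquad e_k=(c_se^{-sk})^{1/2}\varphi_k.$$

Then (A.9) with $\sigma=s$ gives $\sum_ke_k(y)e_k(y')=e^{-\lambda(y-y')^2}$. The $e_k$ are orthogonal in $L^2(w_0)$, so expansions in them are unique, and they form an orthonormal basis of $\mathcal H_\lambda$. For $u=\sum a_k\varphi_k$ we have

$$\sum a_k^2e^{sk}=c_s\|u\|_\lambda^2,\qquad\sum a_k^2=q\int w_0u^2. \tag{A.10}$$

Let $X=\beta^2x^2/2$ and

$$D(\sigma)=\Big(1-\frac\sigma s\Big)L-X\Big\{1-\frac{\tanh(\sigma/2)}{\tanh(s/2)}\Big\}.$$

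The diagonal case of (A.9) gives

$$\Lambda(\sigma):=\log\sum_ke^{-\sigma k}\varphi_k(x)^2=\Big(1-\frac\sigma s\Big)L-D(\sigma)-\log c_\sigma. \tag{A.11}$$

From now on let $\sigma$ maximize $D$ on $[T^{-1/2},s]$. We have $L=tT+o(1)$ and $X=T+O(r)$, and $D'=O(T)$ on $[0,s]$. Comparison with (4.1) shows that $D(\sigma)=T\rho_\lambda(t)+O(r)$.

*Upper bound.* If $u$ satisfies the constraints, then $\int w_0u^2\le\int\min(1/n,w_0)\le C\sqrt L/n$. The Cauchy-Schwarz and Hölder inequalities, with (A.10) and (A.11), give

$$u(x)^2\le e^{\Lambda(\sigma)}\sum a_k^2e^{\sigma k}\le e^{\Lambda(\sigma)}\Big(\sum a_k^2\Big)^{1-\sigma/s}\Big(\sum a_k^2e^{sk}\Big)^{\sigma/s}\le e^{-D(\sigma)+O(\log T)}.$$

*Lower bound.* The numbers $\pi_k=e^{-\sigma k-\Lambda(\sigma)}\varphi_k(x)^2$ form a probability distribution. Its mean and variance are

$$-\Lambda'(\sigma)=\frac Ls+D'(\sigma)+\frac1{e^{2\sigma}-1},\qquad\Lambda''(\sigma)=O(T+\sigma^{-2})=O(T). \tag{A.12}$$

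By Chebyshev's inequality, half of its mass lies within $O(\sqrt T)$ of the mean. So there is an index $k=L/s+D'(\sigma)+O(\sqrt T)$ with $\pi_k\ge1/(C\sqrt T)$.

Take $u=\pm a\varphi_k$, where $a^2=\min(c_se^{-sk},1/n)$. It satisfies both constraints, by (A.10) and $w_0\varphi_k^2\le1$. Moreover,

$$\begin{aligned}\log u(x)^2&\ge-\max(sk,L)+\sigma k+\Lambda(\sigma)-O(\log T)\\&\ge-D(\sigma)-s\max\{D'(\sigma),0\}+\sigma D'(\sigma)-O(\sqrt T).\end{aligned}$$

If $D'(\sigma)>0$, then $\sigma=s$ and the two terms containing $D'$ cancel. If $D'(\sigma)<0$, then $\sigma=T^{-1/2}$ and they contribute $O(\sqrt T)$. If $D'(\sigma)=0$, they vanish. In every case $\log u(x)^2\ge-D(\sigma)-O(\sqrt T)$. ∎

The next lemma supplies undetectable perturbations of constant size.

**Lemma 2.** *Let $G=\Phi$, $n=\lceil\alpha^{-t}\rceil$ and $t'>t$.*

(i) *Fix $K>0$. Suppose that $f$ satisfies (C3), $\sup|u|\le K$ and $\sup w_0u^2\le K\alpha^{t'}$. Then the total variation distance between the laws of the data under $f$ and $f+u$ tends to zero, uniformly over such $f$ and $u$ and over all designs.*

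(ii) *If $0<\lambda<\infty$ and $t'<\gamma_1$, there are functions $u=u_\alpha$ with $\|u\|_\lambda=1$, $\sup w_0u^2\le C\alpha^{t'}$ and $u(x_\alpha)\to1$.*

*Proof.* (i) Every curve between $f$ and $f+u$ satisfies (C3) with $B+K$. By (A.2) and (A.8), the squared $H$-distance at $x$ is at most

$$u(x)^2w_0(x)\exp\{C(1+|x|)^{1+\kappa}\}.$$

This is at most $\alpha^{t'+o(1)}$ for $|x|\le A\sqrt T$. For larger $|x|$ it is at most $\alpha^{t'}$, if $A$ is large. Now apply (A.4).

(ii) Use (A.12) with $x=x_\alpha$ and $\sigma=s$. Then $\pi_k=e_k(x_\alpha)^2$. The mean is $X/\sinh s+O(1)=\gamma_1T/s+o(T)$, and the variance is $O(T)$. With $k_1=\lceil t'T/s\rceil$, Chebyshev's inequality gives $\Pi:=\sum_{k\ge k_1}\pi_k\to1$. Put

$$u=\Pi^{-1/2}\sum_{k\ge k_1}e_k(x_\alpha)\,e_k.$$

Then $\|u\|_\lambda=1$ and $u(x_\alpha)=\Pi^{1/2}$. By the Cauchy-Schwarz inequality, $w_0u^2\le\sum_{k\ge k_1}w_0e_k^2\le Ce^{-sk_1}\le C\alpha^{t'}$. ∎

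### Proof of Theorem 2.

Let $f_0(x)=\beta x$, whose root is $x_\alpha$. Since $B>\max(\beta,1/\beta)$, (2.3) provides a fixed $\delta_0>0$ such that $f_0+u\in\mathcal F_\lambda$ and $(f_0+u)'\le2\beta$ whenever $\|u\|_\lambda\le\delta_0$. The roots of $f_0$ and $f_0+u$ are then at least $|u(x_\alpha)|/(2\beta)$ apart.

(i) Since $w(\theta)=\alpha/(1-\alpha)$, (A.8) gives $\beta^2\theta^2/2=T+O(r)$ uniformly over the class. In particular $|\theta|\le L^2/2$. Also $|\hat\theta|\le L^2$ always. Theorem 1(ii) gives

$$E(\hat\theta-\theta)^2\le L^{28}\omega_n(\theta)^2+4L^4n^{-2}.$$

Theorem 1(iii), applied at $f_0$, gives $\mathcal R^*\ge L^{-10}\omega_n(x_\alpha)^2/3$. Both bounds have the stated order, by Lemma 1 and the inequality $\rho_\lambda(t)\le t$.

(ii) Choose $t'\in(t,\gamma_1)$ and take $u$ from Lemma 2(ii). The laws of the data under $f_0$ and $f_0+\delta_0u$ merge in total variation, by Lemma 2(i). The roots are at least $\{\delta_0+o(1)\}/(2\beta)$ apart. Apply the two-point bound.

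(iii) The classes increase with $\lambda$, and the procedure does not depend on $\lambda$. Letting $\lambda\to0$ in (i) gives the upper bound for $\mathcal F_0$. Letting $\lambda\to\infty$ gives the lower bound for $\mathcal F_\infty$.

The upper bound for $\mathcal F_\infty$ follows from Theorem 1(i) and $|\hat\theta-\theta|\le2L^2$. For the lower bound on $\mathcal F_0$, compare $f_0$ with $f_0+cn^{-1/2}$. By (A.2) and (A.4), $\mathrm{TV}\le1/3$ for a small fixed $c$, and the two-point bound applies. ∎

### Proof of Proposition 1.

Let $u(x)=\exp\{-\lambda(x-x_\alpha)^2\}$, which has norm 1, and put $f_1=f_0-\delta_0u$. The two roots are at least $\delta_0/(2\beta)$ apart.

If $p_1\le p$, Taylor's theorem in the log odds bounds $\mathrm{KL}(p,p_1)$ by $p/2$ times the squared difference of the log odds. By (A.1), the divergence of one test at $x$ is therefore at most

$$CM_0(x)(1+x^2)^2u(x)^2\le CT^2M_0(x)u(x),\qquad M_0=\Phi\circ f_0.$$

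Choose $b\in(0,1)$ with $(1-b)^2>t$, and put $c=\lambda b^2/\beta^2$. If $|x-x_\alpha|\le b|x_\alpha|$, then $M_0(x)\le\alpha^{(1-b)^2+o(1)}$. Otherwise $u(x)\le\alpha^{2c+o(1)}$. By the chain rule, the divergence between the two laws of the data is at most

$$CT^2\Big\{n\,\alpha^{(1-b)^2+o(1)}+\alpha^{2c+o(1)}E_0\sum_iM_0(x_i)\Big\}.$$

The last expectation is the expected number of responses, so it is at most $\alpha^{-c}$. Hence the divergence tends to zero. Pinsker's inequality and the two-point bound complete the proof. ∎

### Proof of Theorem 3.

The variable $\sup_{[0,1]}|Z|$ has a finite second moment, by Fernique's theorem. Stationarity and the Borel-Cantelli lemma then show that almost every path satisfies (C3) with $\kappa=1/2$ and a finite random $B$. Let $S_\mu(\nu)=(4\pi\mu)^{-1/2}e^{-\nu^2/(4\mu)}$ be the spectral density of $e^{-\mu d^2}$.

(i) Choose $0<\lambda_1<\lambda$ and $t'>t$ with $\rho_{\lambda_1}(t')<\rho_\lambda(t)+\delta$. By (5.1), $S\ge S_{\lambda_1}/C$. So the Cameron-Martin norm of $Z$ is bounded by $C\|\cdot\|_{\lambda_1}$.

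Apply Lemma 1 with $w_0$, $\lambda_1$ and $t'$, and divide a nearly extremal function by $T$. This gives a nonrandom $u$ with

$$\|u\|_{\lambda_1}\to0,\qquad\sup w_0u^2\le\alpha^{t'},\qquad u(x_\alpha)=\alpha^{\rho_{\lambda_1}(t')/2+o(1)}.$$

Fix an integer $j$, and let $\mathcal D$ be the data generated under $f$. By the Cameron-Martin formula, the laws of $f$ and $f+ju$ merge in total variation. By Lemma 2(i), so do the laws of the data under these two curves, for almost every $f$. Hence the joint laws of $(f,\mathcal D)$ and $(f+ju,\mathcal D)$ merge.

For any estimator $V$, the events

$$\big\{|V-f(x_\alpha)-ju(x_\alpha)|<u(x_\alpha)/2\big\},\qquad j=0,1,\ldots,J,$$

therefore have probabilities that differ by $o(1)$. They are disjoint and $J$ is arbitrary, so the probability for $j=0$ tends to zero. Since $u(x_\alpha)^2/4\ge\alpha^{\rho_\lambda(t)+\delta}$ for small $\alpha$, (i) follows.

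(ii) Choose $\lambda_2>\lambda$ with $\rho_{\lambda_2}(t)>\rho_\lambda(t)-\delta$. Then $S\le CS_{\lambda_2}$. The $k$th Taylor coefficient of $Z$ has variance $\int\nu^{2k}S(\nu)\,d\nu/k!^2\le C^{k+1}/k!$, so $Z$ extends almost surely to an entire function. Writing $y=\operatorname{Im}\zeta$,

$$E|Z(\zeta)|^2=\int e^{-2\nu y}S(\nu)\,d\nu\le Ce^{4\lambda_2y^2}.$$

Gaussian moment bounds and Fubini's theorem give

$$\int_{\mathbb C}|Z(\zeta)|^6e^{-12\lambda_2y^2}(1+|\zeta|)^{-3}dA<\infty\quad\text{almost surely.}$$

For $\zeta_0$ with imaginary part $y_0$, apply the sub-mean value inequality to $|Z(\zeta)e^{4i\lambda_2y_0(\zeta-\zeta_0)}|^6$ on the unit disc about $\zeta_0$. This gives

$$|Z(\zeta_0)|^6e^{-12\lambda_2y_0^2}\le C\int_{|\zeta-\zeta_0|\le1}|Z(\zeta)|^6e^{-12\lambda_2y^2}dA.$$

The right side is at most a finite random multiple of $(1+|\zeta_0|)^3$. So almost every path satisfies (C2) with $\lambda_2$.

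In the proof of the bound on $\hat f$ in Theorem 1(ii), condition (C1) served two purposes. It ensured the slope constraint, which is now omitted. It also showed that $w(x)>1/n$ implies $|x|\le CL$, which follows equally from (C3). That bound and Lemma 1 thus prove the assertion conditionally on almost every path. Dominated convergence gives (ii).

(iii) Take $t'\in(t,\gamma_1)$ and $u$ from Lemma 2(ii). Since $\|u\|_\lambda=1$, we can write $Z=\tau\xi u+Z^\perp$, where $\xi$ is standard normal and independent of $Z^\perp$. Then

$$E\{Z(x_\alpha)-\tau\xi\}^2=2\tau^2\{1-u(x_\alpha)\}\to0.$$

Both $B$ and $\xi$ are bounded in probability. By Lemma 2(i), the law of $(\xi,\mathcal D)$ changes by $o(1)$ in total variation if the data are generated from $\beta x+Z^\perp$ instead. In that case they are independent of $\xi$.

It follows that $E|E(\xi\mid\mathcal D)|=\sup_{|g|\le1}E\{\xi g(\mathcal D)\}\to0$. The fourth moments of $E(\xi\mid\mathcal D)$ are bounded, so the convergence also holds in $L^2$. Hence $E\{Z(x_\alpha)\mid\mathcal D\}\to0$ in $L^2$, which is equivalent to (iii). ∎

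### Proof of Proposition 2.

(i) The upper bound follows from $|u|\le1$ and the constraint at $y=\theta$, since $w(\theta)\ge\alpha$. For the lower bound, note that $w(y)\le2\alpha e^{B|y-\theta|}$. The function $u(y)=a\exp\{-\lambda(y-\theta)^2\}$ has norm $a$ and satisfies $wu^2\le2\alpha a^2e^{B^2/(8\lambda)}$. It meets both constraints when $a$ is a small multiple of $\min\{1,(n\alpha)^{-1/2}\}$.

(ii) Put $N=\log\log(1/\alpha)$. Then $G^{-1}(\alpha)=-N$, so $|\theta|\le CN\le L^2/2$. The weight $w$ is bounded below on $[0,1]$. Any $u$ satisfying the constraints in (2.4) therefore has $|u|\le Cn^{-1/2}$ there.

Interpolate $u$ at $1/k,2/k,\ldots,1$. The moduli of the Lagrange basis polynomials at $\theta$ sum to at most

$$\frac{\{2k(1+|\theta|)\}^{k-1}}{(k-1)!}\le(CN)^k.$$

Bounding the remainder by (2.3) with $R=\sqrt k$, we obtain

$$\omega_n(\theta)\le(CN)^kn^{-1/2}+(CN/\sqrt k)^k.$$

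Take $k=\lceil C'N^2\rceil$ with $C'$ large. Since $L=N^3+o(1)$, this gives $\omega_n(\theta)\le2e^{-N^2}$. By Theorem 1(ii), the mean squared error is at most $4L^{28}e^{-2N^2}+4L^4n^{-2}$, which tends to zero. ∎
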